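# Constant-Factor Lifespan Guarantees for Power-aware Buffering under Independent Stationary Traffic on Fixed Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a buffering scheme can come to the longest possible lifespan of a sensor network. Radio wakeups have a fixed cost, memory is charged per byte-second, transmission is instantaneous, and nodes share a clock. Data flows follow fixed routes in an arbitrary network. The flows are jointly stationary and pairwise independent, and the arrival times and sizes within each flow are otherwise unrestricted. We prove that for every policy, including one that knows the future, there is a distributed online scheme whose mean power at **every node simultaneously** is at most 928 times that of the policy, up to an arbitrarily small additive term. For Poisson flows with i.i.d. sizes, a size-dependent form of fixed-interval buffering achieves the factor 10/3.

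Consequently, lifespan measured by mean power can be kept within an absolute constant of the clairvoyant optimum. The constant does not depend on topology, hardware, batteries, burstiness or size variation. Both schemes have parameters that depend on the traffic law. We prove that suitable parameters exist, but give no efficient procedure for finding them.

## 1. Introduction

A sensor node that buffers data wakes its radio less often, but must keep more memory powered. Ling, Chen and Chen [2011] analyzed this trade-off for Poisson arrivals of random size. They optimized a fixed-size and a fixed-interval scheme for one node, favored the latter for its robustness, and applied it to a parent and its children in a data collection tree.

Their aim was a long network lifespan in a wide range of traffic environments. Three obstacles stand between a comparison of two schemes and that aim. The best policy may belong to neither family. Lifespan is set by the first node to die, so a bound on total energy is not enough. Finally, traffic may be bursty and correlated over long periods.

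Related work treats these obstacles separately. For a single buffer, balancing waiting cost against transmission cost is constant-competitive on every input [Dooly et al. 2001; Bhimaraju et al. 2023]. On a tree, with total cost as the objective, the problem is known as multi-level aggregation [Bienkowski et al. 2016]. Ahmadian et al. [2026] obtain the ratio $2D$ for adversarial input on trees of depth $D$. Pignolet et al. [2010] prove lower bounds that grow with depth for a class of local algorithms. Becchetti et al. [2006] minimize the maximum node energy, with latency constraints in place of memory costs.

Ratios independent of depth are known for Poisson input. Mari et al. [2024] report 210 on trees. The closest work is that of Lu, Ren and Liu [2026], who obtain 2.111 when each request needs an arbitrary prescribed set of resources. Both results concern total cost, unit-size requests and a waiting cost that does not depend on where data is held.

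We address the three obstacles together. For fixed routes and jointly stationary, pairwise independent flows, Theorem 5 bounds the power of every node by a constant multiple of its power under any clairvoyant policy. An adversary may, for example, choose any periodic trace for each sensor, provided that the traces receive independent uniform phases. We know of no earlier constant bound that allows arbitrary dependence within a flow, even for total cost on trees of unbounded depth. Theorem 4 gives the node-by-node factor 10/3 in the Poisson model of Ling et al. It does not improve the constant of Lu et al. in their setting.

The main proof has two parts. First, independent flows gain at most a constant factor more from coordination than from one periodic wakeup sequence per link. Second, a single flow can use these sequences efficiently on every input, however many nodes and time scales its route involves.

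Several ingredients are borrowed. Power-of-two periods go back to Roundy [1985] and appear in both Poisson papers above. The separation of independent demands into frequent ones, which share, and rare ones, which pay alone, is familiar from Karger and Minkoff [2000]. Our rule for closing a batch is that of Bhimaraju et al., and Lemma 1(b) is a variant of their guarantee.

Section 2 gives the model and a prerequisite theorem. Section 3 constructs the schemes, and Section 4 compares them with other policies. Section 5 derives the lifespan guarantee, and Section 6 concludes.

## 2. Background

The network is a finite directed graph carrying finitely many **flows**. Each flow has a fixed simple route from a source to a destination. A data collection tree is one example. The traffic $X_j$ of flow $j$ is a locally finite random set of packets on the real time axis. Packet $p$ has arrival time $a_p$ and size $y_p>0$, and arrival times within a flow are distinct.

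**Definition 1.** The traffic is *admissible* if the joint law of the $X_j$ is invariant under time shifts and the $X_j$ are pairwise independent.

A **policy** gives each packet arriving after time 0 a nondecreasing sequence of crossing times for the links of its route, none earlier than its arrival. A *clairvoyant* policy may depend on all past and future traffic and on its own random choices.

A **wakeup** of link $e$ is an instant at which anything is sent over $e$. It costs each endpoint $v$ the energy $\kappa_{v,e}>0$. Storage at $v$ costs $h_v>0$ per byte-second. Packets leave the system at their destination.

| Symbol | Meaning |
|---|---|
| $W_e(t)$ | expected number of wakeups of $e$ in $(0,t]$ |
| $Q_v(t)$ | expected byte-seconds stored at $v$ in $(0,t]$ |
| $B_v$ | battery energy of $v$ |

**Definition 2.** The energy and power of node $v$, and the lifespan of the network, are

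$$
\mathcal E_v(t)=\sum_{e\ni v}\kappa_{v,e}W_e(t)+h_vQ_v(t),\qquad
P_v=\limsup_{t\to\infty}\frac{\mathcal E_v(t)}t,\qquad
L=\min_v\frac{B_v}{P_v}.
$$

We compare only with policies whose powers are all finite. As in the power formulas of Ling et al., storage is linear and transmission takes no time. We omit the per-byte cost of moving data, because adding the same term to both sides preserves our bounds. Clock synchronization and message headers are not charged.

For a finite family $\mathcal I$ of closed intervals, let $\nu(\mathcal I)$ be the least number of points that meet all of them. By the usual greedy argument, this equals the largest number of pairwise disjoint members.

**Theorem 1.** *Let $f,t>0$ and $T=1/(60f)$. Let $\mathcal S$ be a random set with $\mathbb E|\mathcal S\cap I|\le f|I|$ for every interval $I$. Let the $X_j$ be pairwise independent, and let $X_j$ determine a finite family $\mathcal I_j$ of closed intervals of length less than $T$ with left ends in $(0,t]$. Suppose that, given $X_j$, each member of $\mathcal I_j$ meets $\mathcal S$ with probability at least $1/2$. Then*

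$$
\sum_j\mathbb E\,\nu(\mathcal I_j)\le 6ft+\tfrac15 .
$$

The proof is in the Appendix. The set $\mathcal S$ may depend on all the $X_j$. When it is the set of wakeups of a link, the theorem says that the flows can afford separate wakeups for all their urgent packets.

## 3. Clock-based Buffering Schemes

### 3.1 Courier Buffering Scheme

The scheme operates in cycles of length $t$. Its parameters are a period $T_e>0$ and a wakeup price $K_e>0$ for each link, and a storage price $\eta_v>0$ for each node. The **priced cost** charges $K_e$ per wakeup of $e$ and $\eta_v$ per byte-second at $v$.

We describe one flow in the cycle $(0,t]$. Different flows exchange no information.

**Stages.** The source is station 1. Let $H_i$ be the storage price at station $i$. Station $i+1$ is the first later node of the route, other than the destination, whose price is at most $H_i/4$. Stage $i$ consists of the links from station $i$ to the next station, or to the destination if there is none.

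Packets wait only at stations and cross a whole stage at once. The *position* of a packet is the number of stages it has crossed.

**Timers.** On arrival, packet $p$ receives a timer $d_{p,i}>0$ for each stage $i$. Fix a stage and drop its index. Define

$$
K(\tau)=\sum_{e\text{ in the stage},\ T_e>\tau}K_e,\qquad
G(Y)=\min_{\tau\ge0}\{K(\tau)+HY\tau\}.
$$

The function $G$ is concave and nondecreasing, with $G(0)=0$ and $G(Y)>0$ for $Y>0$.

The source divides its arrivals into consecutive *batches*, which serve only to compute timers. A batch opens with its first arrival. Let $Y(\theta)$ be the total size of its packets that arrived strictly before $\theta$, and put $A(\theta)=\int_{-\infty}^{\theta}Y$. The batch closes at the first later time $b$ at which

$$
HA(b)=G(Y(b)). \tag{1}
$$

Before that time, $HA(\theta)\le G(Y(\theta))$. An arrival at time $b$ belongs to the next batch.

Let $Y_p$ be the size of the batch up to and including $p$. We set

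$$
d_p=\frac{2G(Y_p)}{HY_p}.
$$

Let $\Gamma_i$ be the sum of $G(Y(b))$ over the batches of stage $i$, and put $\Gamma=\sum_i\Gamma_i$.

**Couriers.** A courier is a record with a *cut* $c$, a position $x$ and a birth position $u\le x$. Each arrival $p$ creates a courier with $c=a_p$ and $x=u=0$. A courier that crosses a stage takes with it all packets waiting there with $a_p\le c$. Every crossing is a transmission, even if it carries no packet.

A *block* is a dyadic interval $J=(n2^k,(n+1)2^k]$, with $k\in\mathbb Z$ and right end $\bar J$. **Round $J$** takes place at time $\bar J+|J|$. Simultaneous rounds are ordered from shorter to longer. In round $J$ the following rules are applied until neither applies. Merge has priority, and other ties are broken in any fixed way.

1. **Merge.** If distinct couriers $g,g'$ have cuts in $J$ and $u_g\le x_{g'}\le x_g$, delete both. Send a new courier with cut $\bar J$ from the source to position $x_g$, and set its birth position to $x_g$.
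2. **Advance.** Suppose a courier with cut $c\in J$ is at position $i-1$, together with a packet $p$ satisfying $a_p\le c$ and $d_{p,i}\le|J|$. Then the courier crosses stage $i$. We call $p$ a *witness* of this advance.

Couriers that reach the destination remain available for merges. At time $t$, all remaining packets are delivered and all records are erased. For upper bounds on storage and on crossings made in rounds, we may instead let the rounds continue without further arrivals.

Blocks shorter than every timer and every gap between arrivals cause no action. There are finitely many merges and advances, so the process is well defined. Two facts follow directly from the rules.

- **(F1)** If a courier has cut $c$ and position $x$, every packet with $a_p\le c$ has position at least $x$. In particular, packets do not overtake each other.
- **(F2)** Rounds whose blocks contain a given point occur in order of increasing length.

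The scheme needs no separate control transmissions. Advance reads only data held at one station. The source can replay the whole process from its own past arrivals, so it knows when to start a merge. The new courier reaches both couriers that it deletes, and its header can list the moves of that instant.

For nonnegative numbers $\delta=(\delta_p)$, write

$$
\nu_e(\delta)=\nu\big(\{[a_p,a_p+\delta_p]:\delta_p<T_e\}\big).
$$

**Lemma 1.** *Fix stage $i$, and let $e$ range over its links. Then:*

*(a) $\sum_eK_e\,\nu_e(d_{\cdot,i})\le2\Gamma_i$.*

*(b) For every $\delta\ge0$, $\ \Gamma_i\le2\big(H_i\sum_py_p\delta_p+\sum_eK_e\,\nu_e(\delta)\big)$.*

*Proof.* (a) Consider a batch with final value $G^*=G(Y(b))$. By concavity its timers are nonincreasing. If $p,q$ belong to the batch and $a_q>a_p+d_p$, then

$$
G(Y_q)\ge HA(a_q)\ge HY_p(a_q-a_p)>2G(Y_p). \tag{2}
$$

For $n\ge0$, let class $n$ contain the packets with $2^{-n-1}G^*<G(Y_p)\le2^{-n}G^*$. If $q$ is the last packet of a class, (2) shows that $a_q$ meets all its intervals. This point is needed for link $e$ only if $d_q<T_e$, so its total price is at most $K(d_q)$.

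A minimizer $\tau$ in the definition of $G(Y_q)$ satisfies $\tau\le d_q$. Hence $K(d_q)\le K(\tau)\le G(Y_q)\le2^{-n}G^*$. Summing over classes and batches proves (a).

(b) In a batch that closes at $b$, let $D$ be the set of packets with $a_p+\delta_p<b$, and let $\sigma$ be their total size. Let $\theta_0$ be the last time up to $b$ with $Y(\theta_0)\le2\sigma$. Then

$$
HA(\theta_0)\le G(2\sigma)\le2G(\sigma).
$$

After $\theta_0$, packets outside $D$ make up at least half of $Y(\theta)$. Therefore

$$
A(b)-A(\theta_0)\le2\sum_{p\notin D}y_p(b-a_p)\le2\sum_{p\notin D}y_p\delta_p,
$$

with sums taken within the batch. Put $\tau=\min_{p\in D}\delta_p$, and read $K(\tau)$ as 0 if $D$ is empty. We have $G(\sigma)\le K(\tau)+H\sum_{p\in D}y_p\delta_p$. With (1), this gives

$$
G^*\le2\Big(K(\tau)+H\sum_{p\text{ in the batch}}y_p\delta_p\Big).
$$

For each link $e$ counted in $K(\tau)$, the batch supplies an interval shorter than $T_e$ that starts no earlier than its opening and ends strictly before $b$. Such intervals from different batches are disjoint. Thus $e$ is counted at most $\nu_e(\delta)$ times. ∎

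The next lemma is the reason the loss does not grow with the length of the route.

**Lemma 2.** *Let $e$ belong to stage $i$. In rounds with $|J|<T_e$, couriers cross $e$ at most $9\,\nu_e(d_{\cdot,i})$ times.*

*Proof.* **Step 1: there are at most $3\nu_e(d_{\cdot,i})$ advances over stage $i$ in these rounds.**

The witness $p$ of such an advance has $d_{p,i}<T_e$. Take a smallest point set that meets the intervals defining $\nu_e(d_{\cdot,i})$. Assign the advance to a point $s$ of this set in $[a_p,a_p+d_{p,i}]$. Since $s\le\bar J+|J|$, there are three types:

- (i) $s$ lies to the left of $J$;
- (ii) $s\in J$;
- (iii) $\bar J<s\le\bar J+|J|$.

We show that $s$ receives at most one advance of each type. After an advance of type (i), all packets with $a_p\le s$ have crossed stage $i$, by (F1). No later advance can then be assigned to $s$.

Suppose that two advances are both of type (ii) or both of type (iii). In order of occurrence, let their rounds be $J_1,J_2$, their couriers $g_1,g_2$, and their cuts $c_1,c_2$. Let $p$ be the second witness. We claim that

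$$
J_1\subseteq J_2\qquad\text{and}\qquad a_p\le\bar J_1. \tag{3}
$$

For type (ii), this follows from (F2) and $a_p\le s$.

For type (iii), the time of round $J$ is $s$ rounded up to a multiple of $|J|$. This time is nondecreasing in $|J|$, and shorter rounds come first in a tie, so $|J_1|\le|J_2|$. By (F1), $a_p>c_1$. Hence

$$
c_1<a_p\le c_2\le\bar J_2<s\le\bar J_1+|J_1|.
$$

Since $\bar J_2$ is a multiple of $|J_1|$, it equals $\bar J_1$. This proves (3).

Now consider the moment before the second advance. If $g_1$ still exists, then $u_{g_1}\le i-1<x_{g_1}$, while $x_{g_2}=i-1$. Both cuts lie in $J_2$, so Merge applies. This contradicts its priority.

If $g_1$ has been deleted, this happened in a round whose block contains $J_1$, by (F2). The new courier had cut at least $\bar J_1\ge a_p$ and position at least $i$. By (F1), $p$ has already crossed stage $i$, again a contradiction.

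**Step 2: each advance pays for at most two crossings made in merges.**

We charge every crossing of stage $i$ in a merge to an advance over stage $i$ in a round that is no longer. Each courier at position at least $i$ holds one such advance as a *ticket*, and different couriers hold different tickets. A courier that advances over stage $i$ takes that advance as its ticket.

Consider a merge with $u_g\le x_{g'}\le x_g$ and $x_g\ge i$. The new courier inherits the ticket of $g$.

- If $x_{g'}\ge i$, charge the crossing to the ticket of $g'$ and discard that ticket.
- If $x_{g'}<i$, then $u_g<i\le x_g$. So $g$ itself advanced over stage $i$, and we charge that advance.

A ticket is discarded at most once and a courier is deleted at most once. Each advance is therefore charged at most twice. By (F2), round lengths never decrease along the history of a courier and its successors, so the charged advance lies in a round no longer than the merge. Together with Step 1, this proves the lemma. ∎

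**Lemma 3.** *The priced storage cost of the flow is at most $\frac{51}2\Gamma$.*

*Proof.* We first show that a packet $q$ waits at most $4d_{q,i}$ at station $i$. Suppose it is brought to position $i-1$ at time $\theta$ by a courier with cut $c\in[a_q,\theta]$. For $i=1$, use the courier created by $q$.

If this happens in a round of length at least $d_{q,i}$, the round cannot end while $q$ remains there. Otherwise, let $J$ be the shortest block that contains $c$ and has $|J|\ge d_{q,i}$. Round $J$ is still to come. Until it ends, the courier or its successor has position at least $i-1$ and a cut in $J$ that is at least $a_q$. So $q$ leaves by the end of round $J$, whose time is less than $c+2|J|\le\theta+4d_{q,i}$.

Let $r_i(p)$ be the age at which $p$ crosses stage $i$, with $r_0=0$. By (F1), whenever $a_p\le a_q$,

$$
r_i(p)\le(a_q-a_p)+r_{i-1}(q)+4d_{q,i}. \tag{4}
$$

Consider a batch of stage $i$ with total size $Y$ and value $G^*$. Call $q$ *late* if $Y_q\ge Y/2$. Late packets carry at least half the size and have $d_{q,i}\le4G^*/(H_iY)$.

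For late $p$, apply (4) with $q=p$. For the other packets, take $q$ to be the late packet with the smallest $r_{i-1}$. Multiply by $y_p$ and sum over the batch. The three terms of (4) contribute at most $A(b)=G^*/H_i$, $\ 2\sum y_pr_{i-1}(p)$ and $16G^*/H_i$, respectively.

Putting $S_i=\sum_py_pr_i(p)$ and summing over batches gives

$$
S_i\le2S_{i-1}+17\Gamma_i/H_i .
$$

Since $H_i\le H_{i-1}/4$, it follows that $\sum_iH_iS_i\le34\Gamma$. The storage cost is therefore

$$
\sum_iH_i(S_i-S_{i-1})\le\sum_iH_iS_{i-1}+17\Gamma\le\tfrac{34}4\Gamma+17\Gamma. \qquad ∎
$$

**Theorem 2.** *For every input in $(0,t]$ and all numbers $\delta_{p,i}\ge0$, the priced cost of the courier scheme is at most*

$$
\sum_eK_e\Big(\frac t{T_e}+1\Big)+87\sum_{\text{flows}}\sum_i\Big(H_i\sum_py_p\delta_{p,i}+\sum_{e\text{ in stage }i}K_e\,\nu_e(\delta_{\cdot,i})\Big).
$$

*Proof.* Rounds with $|J|\ge T_e$ occur at multiples of the least power of two that is at least $T_e$. All flows share these instants, and $(0,t]$ contains at most $t/T_e$ of them. The final delivery adds at most one wakeup per link.

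By Lemmas 2 and 1(a), the other wakeups of a flow cost at most $18\Gamma$. With Lemma 3, its total is at most $\frac{87}2\Gamma$. Now apply Lemma 1(b). ∎

### 3.2 Size-dependent Fixed-Interval Buffering Scheme

This scheme has a target $m_{j,e}(y)\ge0$ for each flow $j$, link $e$ and size $y$. Targets are bounded and nondecreasing along the route.

Each packet draws one uniform $\xi\in(0,1)$. It rounds a target $m\in[2^k,2^{k+1})$ to $\tau=2^{k+1}$ if $\xi<m/2^k-1$, and to $\tau=2^k$ otherwise. Thus $\mathbb E\tau=m$. The packet crosses $e$ at the first multiple of $\tau$ at or after its arrival, or immediately if $m=0$.

The rounding is monotone and the grids are nested, so crossing times are nondecreasing along the route. No state is kept between packets.

## 4. Performance Comparison

Fix a clairvoyant policy $\pi$, and let $W_e,Q_v,\mathcal E_v$ refer to it. Let $\pi_t$ handle the packets of $(0,t]$ by following $\pi$ and delivering whatever remains at time $t$. Its expected storage at $v$ is $Q_v(t)$. Its expected number of wakeups of $e$ is at most $f_et$, where

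$$
f_e=\frac{W_e(t)+1}t .
$$

### 4.1 Comparison between Courier Buffering and Clairvoyant Policies

**Theorem 3.** *Let the traffic be admissible, and set $T_e=1/(60f_e)$. For all positive prices, the expected priced cost of one cycle of the courier scheme is at most*

$$
601\sum_eK_e\big(W_e(t)+1\big)+928\sum_v\eta_vQ_v(t).
$$

*Proof.* We first spread the wakeups of $\pi_t$ evenly in time. Draw an independent uniform $U\in(0,t)$. Run shifted copies of $\pi_t$ on $(U-t,U]$ and $(U,U+t]$, and keep only the packets that arrive in $(0,t]$. Call the result the *reference schedule*.

Given $U$, each copy has the law of $\pi_t$ up to its shift, by stationarity. The kept packets have relative arrival times in $(t-U,t]$ in the first copy and in $(0,t-U]$ in the second. So the expected storage at $v$ is still $Q_v(t)$. The densities of the two starting times sum to $1/t$ on $(-t,t)$. Hence any interval $I$ contains at most $f_e|I|$ wakeups of $e$ in expectation.

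For a packet $p$ of flow $j$, let $\alpha_{p,i}$ be its age when the reference schedule moves it over the last link of stage $i$. Put $\alpha_{p,0}=0$, and define

$$
\delta_{p,i}=2\,\mathbb E[\alpha_{p,i}\mid X_j].
$$

Let $e$ belong to stage $i$. By Markov's inequality, given $X_j$, the interval $[a_p,a_p+\delta_{p,i}]$ contains a reference wakeup of $e$ with probability at least $1/2$. Theorem 1 gives

$$
\sum_{\text{flows through }e}\mathbb E\,\nu_e(\delta)\le6f_et+\tfrac15, \tag{5}
$$

where each flow uses the stage that contains $e$.

Between ages $\alpha_{p,i-1}$ and $\alpha_{p,i}$, the packet is stored at prices above $H_i/4$. Also,

$$
\sum_iH_i\alpha_{p,i}\le\tfrac43\sum_iH_i(\alpha_{p,i}-\alpha_{p,i-1}).
$$

Consequently,

$$
\mathbb E\sum_{\text{flows}}\sum_iH_i\sum_py_p\delta_{p,i}\le\tfrac{32}3\sum_v\eta_vQ_v(t). \tag{6}
$$

Insert (5) and (6) into Theorem 2. The storage coefficient is $87\cdot\frac{32}3=928$. Since $f_et\ge1$, the coefficient of $K_e$ is at most

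$$
60f_et+1+87\big(6f_et+\tfrac15\big)\le601f_et. \qquad ∎
$$

For a given cycle length and prices, the scheme thus needs only one number per link from the traffic law. If all storage prices are equal, each route has a single stage. On a tree, Theorem 3 then gives a constant long-run ratio of expectations for multi-level aggregation with linear delays under all admissible traffic.

### 4.2 Comparison under Poisson Arrivals

**Theorem 4.** *Let the flows be independent Poisson processes, each with i.i.d. sizes independent of its arrival times. For every clairvoyant policy $\pi$ and every $\varepsilon>0$, some size-dependent fixed-interval scheme has*

$$
P_v\le\tfrac{10}3P_v(\pi)+\varepsilon\quad\text{at every node }v.
$$

*Proof.* Let $M_{j,e}(y)\le t$ be the mean age at which $\pi_t$ moves a packet of flow $j$ and size $y$ over $e$. Formally, it is the density of the expected total age with respect to the expected number of packets, both viewed as measures on sizes. It can be chosen nondecreasing along the route. Use the targets $m=\frac{20}3M$.

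The targets are bounded, so the scheme is periodic. Averaged over a period, the mean age at crossing is $m/2=\frac{10}3M$. Subtracting the ages at consecutive links shows that the mean content of $v$ is $\frac{10}3Q_v(t)/t$.

Fix a link and write $f=f_e$. Let $T$ be the largest power of two not exceeding $10/(9f)$. Call a packet *fast* if its target on this link is below $T$. Fast packets form a Poisson process of some rate $\Lambda$. Let $N$ be $\Lambda$ times their mean crossing age under $\pi_t$. We claim that

$$
N\ge\frac{\Lambda}{6f}-\frac14. \tag{7}
$$

We may assume $\Lambda>0$. For $z\ge0$, let $n_b$ count the fast packets of age at most $z$ in wakeup $b$ of $\pi_t$, and write $\mathbb E\sum_bn_b=\Lambda t\,\phi(z)$. Two packets counted in the same $n_b$ arrived within $z$ of each other. Hence $\mathbb E\sum_bn_b(n_b-1)\le2\Lambda^2zt$. Cauchy–Schwarz gives

$$
(\Lambda t\phi)^2\le ft\,(\Lambda t\phi+2\Lambda^2zt),
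\qquad\text{that is,}\qquad
z\ge\frac{\phi(\phi-f/\Lambda)}{2f}.
$$

The $q$-quantile of the age is therefore at least $q(q-f/\Lambda)/(2f)$. Integrating over $q\in(0,1)$ proves (7).

In our scheme, packets that are not fast cross at multiples of $T$. A fast packet misses these instants with probability $1-m/T$, averaged over its arrival time and $\xi$. The wakeup rate is thus at most

$$
\frac1T+\Lambda-\frac{20N}{3T}\le\frac95f+\Lambda-6fN\le\frac{33}{10}f .
$$

It follows that $P_v\le\frac{10}3\big(\mathcal E_v(t)+\sum_{e\ni v}\kappa_{v,e}\big)/t$. Taking $t$ large completes the proof. ∎

### 4.3 Comparison with Fixed-Size and Fixed-Interval Buffering

Neither of the two standard schemes has a constant guarantee for admissible traffic, even on one link.

Let the sender have unit wakeup and storage costs. Repeat the following three events periodically with a uniform phase, each followed by a silence of length $n^2$:

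1. one packet of size $n^2$;
2. one packet of size $1/n$;
3. a burst of $n$ packets of size $1/n$, spaced $1/n$ apart.

Transmitting at the end of each event costs at most 4 per period.

A size threshold of at most $1/n$ causes at least $n$ wakeups per period. With a larger threshold, the first or the second packet waits through a silence, at cost at least $n$.

A fixed interval $T$ costs $n^2T/2$ on average for the large packet. It needs at least $n/(nT+1)$ wakeups for the burst, even if empty transmissions are skipped. So both schemes cost at least $n/2$ per period, however they are tuned.

## 5. Effect of Courier Buffering on Life Span

The periods in Theorem 3 do not depend on the prices. We can therefore vary the prices from cycle to cycle to balance the load among nodes.

**Theorem 5.** *Let the routes be fixed and the traffic admissible. For every clairvoyant policy $\pi$ and every $\varepsilon>0$, there are a cycle length, link periods and a finite list of price vectors such that the courier scheme, using these vectors in rotation, has*

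$$
P_v\le928\,P_v(\pi)+\varepsilon\quad\text{at every node }v.
$$

*In particular, if $\pi$ has finite lifespan $L$, some such scheme has lifespan at least $L/929$.*

*Proof.* Fix $t$ and use the periods of Theorem 3. For positive node weights $w$, set

$$
K_e=\sum_{v\in e}w_v\kappa_{v,e},\qquad \eta_v=w_vh_v.
$$

Let $z(w)$ be the vector of expected node energies in one cycle with these prices. Define

$$
\bar z_v=928\Big(\mathcal E_v(t)+\sum_{e\ni v}\kappa_{v,e}\Big).
$$

Theorem 3 gives $w\cdot z(w)\le w\cdot\bar z$.

Let $\mathcal C$ be the closure of the set of vectors that dominate a finite convex combination of the $z(w)$. Suppose $\bar z\notin\mathcal C$. By separation, some $w$ satisfies

$$
w\cdot\bar z<\inf_{z\in\mathcal C}w\cdot z.
$$

Since $\mathcal C$ is closed upward, $w\ge0$. Since its members are nonnegative, the inequality survives a small increase in every coordinate of $w$. We may thus assume $w>0$, and $z(w)\in\mathcal C$ gives a contradiction.

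Hence some finite convex combination with rational coefficients is at most $\bar z_v+1$ in each coordinate $v$. Use its price vectors in rotation with those frequencies, restarting the clock in each cycle. By stationarity, the expected energy of a cycle depends only on its prices. So $P_v\le(\bar z_v+1)/t$, and a large $t$ gives the first claim. The second follows by taking $\varepsilon=\min_vB_v/L$. ∎

**The role of fixed routes.** A standard set cover instance shows what changes if policies may also choose routes. For simplicity, it uses free first links and sources without memory.

Take $k^3$ independent sources, each producing unit packets at Poisson rate $k^{-3}$. Provide one relay adjacent to each set of $k$ sources. A relay pays 1 per transmission to the sink and $k^{-2}$ per byte-second. A clairvoyant policy sends each group of $k$ consecutive packets through one relay, for total power at most $3/(2k)$.

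When an online policy holds $N$ packets, at most $kN$ sources are adjacent to a nonempty relay. Empty relays therefore receive packets at rate at least $1-N/k^2$, and each such event requires a further transmission. Storage costs $N/k^2$, so total power is at least 1. With free choice of routes, the analogue of Theorem 3 thus fails.

## 6. Conclusion and Future Work

On fixed routes with jointly stationary, pairwise independent flows, global coordination and knowledge of the future improve mean-power lifespan by at most an absolute constant. A common clock and a rule run separately by each flow attain this bound at all nodes at once. For Poisson flows with i.i.d. sizes, it suffices to let the buffering interval depend on the flow and the packet size.

The constant 928 is not optimized and is too large to guide a design directly. We leave three further problems open:

1. computing or learning the parameters efficiently;
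2. charging memory in whole banks instead of per byte;
3. allowing strong correlation between different flows.

## Appendix

*Proof of Theorem 1.* Cover $(0,t]$ by at most $30ft+1$ disjoint windows of length $2T$. Fix one window. Let $N_j$ be the value of $\nu$ for the members of $\mathcal I_j$ that start in it. Since $\nu$ is subadditive, it suffices to prove $\sum_j\mathbb EN_j\le1/5$.

These members lie in a fixed interval of length $3T$. Let $V$ count the points of $\mathcal S$ in that interval, so that $\mathbb EV\le1/20$. Put

$$
Z_j=\mathbf 1\{N_j>0\},\qquad Z=\sum_jZ_j,\qquad \mu=\mathbb EZ.
$$

Pairwise independence gives $\operatorname{Var}Z\le\mu$. When $Z_j=1$, the event $V>0$ has conditional probability at least $1/2$ given $X_j$. Applying Cauchy–Schwarz to the covariance of $Z$ and $\mathbf 1\{V>0\}$, we obtain

$$
\frac\mu2\le\mathbb E\big[Z\,\mathbf 1\{V>0\}\big]\le\frac\mu{20}+\sqrt{\frac\mu{20}} .
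$$

Hence $\mu\le20/81<1/4$.

For each $j$, choose $N_j$ disjoint members as a function of $X_j$, and let $R_j$ count those that meet $\mathcal S$. Then

$$
R_j\le\min(N_j,V),\qquad \mathbb ER_j\ge\tfrac12\mathbb EN_j.
$$

In particular, $\mathbb EN_j$ is finite. We also have

$$
V\ge\sum_j\Big(R_j-N_j\sum_{j'\ne j}Z_{j'}\Big).
$$

Indeed, if $Z\le1$, the right side is zero or a single $R_j$. If $Z\ge2$, every term is nonpositive.

Taking expectations and using pairwise independence again gives

$$
\frac1{20}\ge\Big(\frac12-\mu\Big)\sum_j\mathbb EN_j\ge\frac14\sum_j\mathbb EN_j .
$$

Thus $\sum_j\mathbb EN_j\le1/5$, as required. ∎
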